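# Sharp regret bounds for the optimal control of linear systems with unknown distributed time-delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear quadratic problem is studied for a retarded system whose delay distribution is unknown. The state is observed continuously and is driven by nondegenerate white noise. A bound on the delays and one stabilizing feedback are given. If the input matrix is known, a least squares regulator exceeds the optimal expected cost on $[0,T]$ by at most $(c+o(1))\log T$, although the delay distribution is an arbitrary matrix measure. The constant $c$ is expressed through the Bellman functional and the delay Lyapunov matrix, and it is optimal in the local minimax sense. If the input matrix is also unknown and $T$ is given, the optimal excess is asymptotic to an explicit multiple of $\sqrt T$. A logarithmic bound with a sharp constant holds again if the plant is known to have one punctual delay, of unknown length, and satisfies a rank condition.

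## 1 Introduction

The Dynamic Programming solution of the quadratic regulator problem with a state delay goes back to Krasovskii [2] and to Ross and Flügge-Lotz [3]. General delays are covered by the state space theory of [4, 5]. Ortega-Martínez, Santos-Sánchez, Rodríguez-Guerrero and Mondié [1] built the Bellman functional of a distributed delay system from the Cauchy formula and expressed it through delay Lyapunov matrices. All these results require the model. In the experiment of [1], the coefficients come from recursive least squares, the delay is chosen heuristically, and the optimal law of the fitted model is applied. We ask how much performance is necessarily lost when the model must be learned from the running plant. This loss is called the regret.

For delay systems, adaptive control with finitely many unknown parameters was studied in [6], and learning algorithms appear in [7, 8]. Regret theory is mostly finite dimensional. Lai [9] found the sharp logarithmic regret for minimum variance regulation. For the linear quadratic regulator the order is $\sqrt T$ in general [10], and logarithmic or polylogarithmic bounds hold when the input matrix is known [11, 12]. Closed-loop identifiability governs the distinction [13, 14], and the question of optimal constants is raised in [15]. For discrete-time systems in a Hilbert space, the bounds of [16] are powers of $T$, with exponent at least $1/2$.

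An unknown delay kernel is an infinite dimensional parameter, and estimating it is an ill-posed problem: for smoothness $s$ the rate is $T^{-s/(2s+3)}$, up to logarithms [17]. This suggests a polynomial regret that depends on the smoothness. We know of no regret bound for this problem.

Our main result, Theorem 2, shows that smoothness plays no role. Under the assumptions listed in the abstract, and with a known input matrix, the regret is logarithmic for every delay measure, and we find the best constant. The reason is that the optimal feedback is differentiable in a very weak norm of the plant, with a Hilbert–Schmidt derivative. Theorems 3 and 4 treat an unknown input matrix and show that punctual and distributed delays then behave differently.

Several ideas are borrowed. Certainty equivalence with a fallback controller is used in [11, 12]. Efficient plug-in of a slowly converging estimator is a theme of semiparametric statistics [18]. The lower bounds use the van Trees inequality [19], as in [13]. The estimation rate $1/T$ for a punctual delay is known from [20].

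Section 2 states the problem and the theorems. Section 3 studies the sensitivity of the Bellman functional and constructs the regulator. Section 4 proves the matching bounds, and Section 5 evaluates the main constant for scalar plants.

A *measure* is a finite real matrix-valued measure on $[0,h]$. Its total variation is $|\nu|_{\rm v}$, and $(\nu*x)(t)=\int\nu(d\theta)x(t-\theta)$. A hat denotes the Laplace transform, $H$ the unit step, and $|\cdot|$ the Euclidean or Frobenius norm. The $L^2$ norms on $(0,\infty)$, on $(0,t)$ and on an interval $\mathcal I$ are $\|\cdot\|$, $\|\cdot\|_t$ and $\|\cdot\|_{\mathcal I}$. The state $x_t$ is the segment of $x$ on $[t-h,t]$, with supremum norm $|x_t|_\infty$. The constants $C,c_0>0$ may change from line to line, and $\asymp$ denotes two-sided bounds with such constants.

## 2 Preliminaries and Problem Statement

Consider the plant $\vartheta=(\mu,D)$ given by
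$$
dx(t)=\big[(\mu*x)(t)+Du(t)\big]dt+dw(t),\qquad x_0=0. \tag{1}
$$
Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^r$, and $w$ is a standard Wiener process. The drift in [1] corresponds to $\mu=A\delta_0+B\delta_h+E(-\theta)d\theta$. The running cost has no cross terms:
$$g(x,u)=x^\top Qx+|u|^2,\qquad Q>0.$$
A weight $R>0$ on the control and a known nonsingular noise covariance reduce to this case by changes of coordinates.

A regulator is admissible for a plant if:

1. $u$ is a nonanticipative functional of $x$ and, possibly, of an independent random variable;
2. the closed loop has a solution with $\mathbb E\|u\|_T^2<\infty$.

A measure $\Gamma^0$ *stabilizes* $\vartheta$ if $\dot x=(\mu+D\Gamma^0)*x$ is exponentially stable. We use the following classical result.

**Theorem 1** ([4, 5]; see [21] for the Itô formula). *Let $\vartheta$ be stabilizable. The Bellman functional $V(\varphi)=\min\int_0^\infty g\,dt$ of the noise-free plant is a bounded quadratic form on $\mathbb R^n\times L^2(-h,0)$. Half of its gradient with respect to $\varphi(0)$ is $\Pi_0\varphi(0)+\int_{-h}^0\Pi_1(\theta)\varphi(\theta)d\theta$, with $\Pi_0>0$ and $\Pi_1\in L^2$. Put*
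$$\Pi=\Pi_0\delta_0+\Pi_1(-\theta)d\theta,\qquad \Gamma=-D^\top\Pi .$$
*The unique optimal control is $u=\Gamma*x$, and it is stabilizing. If $dx=(\mu*x+Du+f)dt+dw$, then*
$$
dV(x_t)+g\,dt=\big[|u-\Gamma*x|^2+2(\Pi*x)^\top f\big]dt+\operatorname{tr}\Pi_0\,dt+2(\Pi*x)^\top dw. \tag{2}
$$
*Without noise, the last two terms are absent.*

Put $v=u-\Gamma*x$ and $\rho(t)=\mathbb E\|v\|_t^2$. The regret is
$$
\mathcal R_T(\vartheta)=\mathbb E\int_0^Tg\,dt-T\operatorname{tr}\Pi_0=\rho(T)-\mathbb EV(x_T), \tag{3}
$$
and it is set to $+\infty$ for an inadmissible regulator.

Let $K$ be the fundamental matrix of the optimal closed loop $\mu_c=\mu+D\Gamma$, extended by zero to $t<0$, and let $P=\Pi*K$. Since $P(0+)=\Pi_0$, the matrix $W=\int_0^\infty PP^\top dt$ is positive definite.

**Definition 1.** For a perturbation $\eta=(\nu,Z)$ of the plant, put $\nu_c=\nu+Z\Gamma$, $N_\eta=\nu_c*K$, and
$$
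\langle\eta,\eta'\rangle=\int_0^\infty\operatorname{tr}N_\eta N_{\eta'}^\top\,dt=\operatorname{tr}\iint\nu_c(d\theta)\,U(\theta-\theta')\,\nu_c'(d\theta')^\top , \tag{4}
$$
where $U(\theta)=\int_0^\infty K(t)K^\top(t+\theta)dt$ is the delay Lyapunov matrix of the transposed closed loop. For $s\ge0$ define
$$
(\mathcal S\eta)(s)=-D^\top\!\int_0^\infty\!\big[P^\top(t)N_\eta(t+s)+N_\eta^\top(t)P(t+s)\big]dt-Z^\top P(s). \tag{5}
$$
If (4) is positive definite on a linear space $\mathcal W$, let $c(\mathcal W)$ be the supremum of $\sum_j\|\mathcal S\eta_j\|^2$ over finite orthonormal families in $\mathcal W$.

For $p=2,\infty$, let $[\nu]_p$ be the $L^p(\mathbb R)$ norm of $|\hat\nu(i\omega)|/|1+i\omega|$, and let $[\eta]_p^2=[\nu]_p^2+|Z|^2$. A small shift of a delay is small in these norms. Given a class $\Theta$ of plants, put
$$\mathcal B_\epsilon=\{\vartheta'\in\Theta:\ [\vartheta'-\vartheta]_2\le\epsilon,\ |\mu'|_{\rm v}\le|\mu|_{\rm v}+1\}.$$

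**Definition 2.** A regulator *attains the optimal regret $c\,\phi(T)$ at $\vartheta$ in $\Theta$* if it satisfies
$$
\lim_{\epsilon\to0}\limsup_{T\to\infty}\ \sup_{\vartheta'\in\mathcal B_\epsilon}\mathcal R_T(\vartheta')/\phi(T)\le c, \tag{U}
$$
while for every $\epsilon>0$ all regulators, even those depending on $\vartheta$, $\epsilon$ and $T$, satisfy
$$
\liminf_{T\to\infty}\ \sup_{\vartheta'\in\mathcal B_\epsilon}\mathcal R_T(\vartheta')/\phi(T)\ge c. \tag{L}
$$

**Problem Statement.** Given $h$, $Q$ and a measure $\Gamma^0$, find the optimal regret and one regulator that attains it at the plants stabilized by $\Gamma^0$.

The answers follow. Their proofs occupy Sections 3 and 4.

**Theorem 2 (arbitrary delay measure, known input matrix).** *Let $\Theta$ consist of all plants with a given $D$. There is a regulator, depending only on $h,Q,D,\Gamma^0$, that attains the optimal regret*
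$$c_{\rm d}(\vartheta)\log T,\qquad c_{\rm d}=c\big(\{(\nu,0):\nu\text{ a measure}\}\big)<\infty,$$
*at every $\vartheta\in\Theta$ stabilized by $\Gamma^0$. Moreover, (L) holds even if the plants $\vartheta'$ differ from $\vartheta$ only by a smooth distributed kernel.*

Call a plant *punctual* if $\mu=A\delta_0+B\delta_\tau$ with $0<\tau\le h$. Let $\mathcal W_\tau$ be the space of all $(A'\delta_0+B'\delta_\tau,Z)$, and consider the condition
$$
\text{the } r \text{ rows of } D^\top\Pi_1(\cdot)\text{ are linearly independent functions.} \tag{6}
$$
For punctual plants, $\Pi_1$ is continuous on $[-\tau,0]$ and $\Pi_1(-\tau)=\Pi_0B$ [3, 5]. Hence (6) holds whenever $B$ is invertible and $D$ has rank $r$.

**Theorem 3 (punctual delay, all parameters unknown).** *Let $\Theta$ consist of all punctual plants. There is a regulator, depending only on $h,Q,\Gamma^0$, that attains the optimal regret*
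$$c_{\rm p}(\vartheta)\log T,\qquad c_{\rm p}=c(\mathcal W_\tau)<\infty,$$
*at every $\vartheta\in\Theta$ that is stabilized by $\Gamma^0$ and satisfies (6).*

**Theorem 4 (arbitrary delay measure, unknown input matrix).** *Let $\Theta$ consist of all plants. There is a regulator, depending only on $h,Q,\Gamma^0$ and $T$, that attains the optimal regret*
$$2r\,\|P\|\sqrt T$$
*at every $\vartheta$ stabilized by $\Gamma^0$.*

## 3 Main results

### 3.1 Sensitivity of the Bellman functional

In the first two propositions, $\dot x=\mu_c*x$ is any exponentially stable system and $K$ is its fundamental matrix. We write $N=\nu*K$, where $\nu$ may have any number of rows.

**Proposition 1.** *The following hold with constants, including $\beta>0$, that do not depend on $\nu$.*

*(a) $|\hat N(i\omega)|\asymp|\hat\nu(i\omega)|/|1+i\omega|$ and $\|N\|\asymp[\nu]_2\asymp\|\nu*H\|_{2h}$.*

*(b) The $L^1$ and $L^2$ norms of $e^{\beta t}N(t)$ are at most $C[\nu]_2$. In particular, $[\nu]_\infty\le C[\nu]_2$.*

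*(c) If the functions $N_j=\nu_j*K$ are orthonormal, then $\sum_j|\hat N_j(i\omega)|^2\le C$ for all $\omega$.*

*(d) If $[\nu]_2$ is small, the fundamental matrix $K'$ of $\mu_c+\nu$ satisfies $|K'(t)|\le Ce^{-\beta t}$.*

**Proof.** Since $\hat K=(sI-\hat\mu_c)^{-1}$, the matrix $(s+1)\hat K=I+\hat K+\hat\mu_c\hat K$ and its inverse are bounded on the imaginary axis. Let $f$ have transform $\hat\nu/(s+1)$. For $t\ge h$ we have $f(t)=e^{h-t}f(h)$. Thus $[\nu]_2\asymp\|f\|_{2h}$, and $f$ satisfies the bounds in (b) for any $\beta<1$. The functions $f$ and $\nu*H=f+H*f$ are related by an invertible Volterra operator, which completes (a).

The identity $N=f+f*(K+\mu_c*K)$ gives (b). By (b), the entries of $\hat N(i\omega)$ are uniformly bounded linear functionals of $N$, so (c) is Bessel's inequality. For (d), solve $K'=K+K'*N$ by its Neumann series with weight $e^{\beta t}$. $\square$

Put $x^*(t)=\int_0^tK(t-s)dw(s)$.

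**Proposition 2.** *For deterministic $\nu,\nu'$ and an interval $\mathcal I\subset[0,\infty)$ of length $\ell$,*
$$
\mathbb E\Big|\int_{\mathcal I}(\nu*x^*)^\top(\nu'*x^*)dt-\ell\,(N,N')_{L^2}\Big|^2\le C\ell\!\int|\hat N|^2|\hat N'|^2d\omega+C\|N\|^2\|N'\|^2 .
$$
*If $N_1,\dots,N_d$ are orthonormal, the Gram matrix $G^*$ of the processes $\nu_j*x^*$ on $\mathcal I$ satisfies*
$$\mathbb E|G^*-\ell I|^2\le C(\ell d+d^2).$$

**Proof.** Replace $\nu*x^*$ by the stationary process $\int_{-\infty}^tN(t-s)dw(s)$, and likewise for $\nu'$. The difference at time $t$ is Gaussian, with standard deviation at most $Ce^{-\beta t}\|N\|$. The integral therefore changes by at most $C\|N\|\|N'\|$ in $L^2(\mathbb P)$.

The stationary integral has mean $\ell(N,N')_{L^2}$. By Wick's formula its variance is $\int_{-\ell}^\ell(\ell-|s|)q(s)ds$. Here $q$ is a sum of products of two covariance functions, and $|q(s)|\le Ce^{-\beta|s|}\|N\|^2\|N'\|^2$. Plancherel's theorem bounds $|\int_{\mathbb R}q|$ by $C\int|\hat N|^2|\hat N'|^2$, which proves the first claim. Summation and Proposition 1(c) give the second. $\square$

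These variables are Gaussian polynomials of degree two. Their higher moments, and those of the Euclidean norms of vectors formed from them, are controlled by the second moments [22, Ch. 5].

We return to the optimal closed loop. Primes refer to the plant $\vartheta'=\vartheta+\eta$, where $\eta=(\nu,Z)$.

**Proposition 3.** *If $\vartheta$ is stabilizable and $[\eta]_2$ is small, then $\vartheta'$ is stabilizable and*
$$
|\Pi_0'-\Pi_0|+\|\Pi_1'-\Pi_1\|_{L^2}+|\Gamma'-\Gamma|_{\rm v}\le C[\eta]_2, \tag{7}
$$
$$
\|(\Gamma'-\Gamma)*K-\mathcal S\eta\|\le C[\eta]_\infty^2. \tag{8}
$$
*For every $\eta$,*
$$
\|\mathcal S\eta\|\le C[\eta]_\infty,\qquad \|\mathcal S\eta+Z^\top P\|^2\le C\int\frac{|\hat N_\eta(i\omega)|^2}{1+\omega^2}\,d\omega. \tag{9}
$$
*The constants do not depend on $|\nu|_{\rm v}$.*

**Proof.** The bounds (9) follow from Plancherel's theorem and $|\hat P(i\omega)|\le C/|1+i\omega|$.

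By Proposition 1(d), $\Gamma$ stabilizes $\vartheta'$. In both noise-free plants, the controls of finite cost are therefore $u=\Gamma*x+v$ with $v\in L^2$. Write $N=N_\eta$.

Let $x,x'$ be the solutions of the two plants with the same $\varphi$ and $v$, restricted to $t\ge0$. The Cauchy formula gives
$$x'-x=N*x'+K*Zv+K*f_\varphi .$$
Here $f_\varphi$ is the restriction of $\nu_c*\varphi$ to $t>0$, with $\varphi$ extended by zero outside $[-h,0)$. It is supported in $[0,h]$. Its primitive is a difference of two values of $(\nu_c*H)*\varphi$, so it is bounded by $2\|\nu_c*H\|_{2h}\|\varphi\|$. In this proof, $\|\varphi\|$ is the norm of $\mathbb R^n\times L^2$. Proposition 1 now gives
$$\|x'-x\|\le C[\eta]_2(\|\varphi\|+\|v\|).$$
The two costs thus differ by at most $C[\eta]_2(\|\varphi\|^2+\|v\|^2)$. By (2), the first cost is $V(\varphi)+\|v\|^2$. Minimizing over $v$ yields $|V'(\varphi)-V(\varphi)|\le C[\eta]_2\|\varphi\|^2$, and (7) follows.

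For (8), start the plant $\vartheta'$ at $x(0)=a$ with zero history. Regard it as the plant $\vartheta$ with forcing $f=\nu_c*x+Zv$. Let $\tilde P$ and $\tilde N$ have transforms $\hat P(I-\hat N)^{-1}$ and $\hat N(I-\hat N)^{-1}$. Then
$$\Pi*x=\tilde Pa+\tilde P*D'v,\qquad f=\tilde Na+\tilde N*D'v+Zv.$$
By (2), the cost is
$$a^\top\Pi_0a+\|v\|^2+2(\Pi*x,f)_{L^2}=\text{const}+((I+\mathcal E)v,v)_{L^2}-2(Ya,v)_{L^2}.$$
The operator $\mathcal E$ is self-adjoint, and $Y$ is given by (5) with $D',\tilde P,\tilde N$ in place of $D,P,N$. Since $\sup|\hat N|\le C[\eta]_\infty$ and $\hat P\in L^2\cap L^\infty$, we have
$$\|\mathcal E\|\le C[\eta]_\infty,\qquad \|Y-\mathcal S\eta\|\le C[\eta]_\infty^2 .$$

The minimizer is $(I+\mathcal E)^{-1}Ya$. By Theorem 1 it also equals $\gamma*K'a$, where $\gamma=\Gamma'-\Gamma$. Hence
$$\|\gamma*K'-\mathcal S\eta\|\le C[\eta]_\infty^2 .$$
Finally, $\hat K=\hat K'(I-\hat N-D'\hat\gamma\hat K)$. The last factor is bounded, by (7), so $[\gamma]_\infty\le C\|\gamma*K\|\le C[\eta]_\infty$. That factor is therefore $I+O([\eta]_\infty)$, which gives (8). $\square$

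We shall fit models with commensurate delays $jh/m$, $0\le j\le m$. Let $\mu_{(m)}$ be the measure on this grid obtained by splitting each mass of $\mu$ between its two neighbouring nodes, with the weights of linear interpolation.

**Proposition 4.** *(a) The error $\psi=\mu-\mu_{(m)}$ satisfies*
$$[\psi]_2\le Cm^{-1/2},\qquad[\psi]_\infty\le Cm^{-1},\qquad\|\mathcal S(\psi,0)\|\le Cm^{-3/2}.$$
*The first two bounds also hold for $\Gamma-\Gamma_{(m)}$. For every $\nu$ supported on the grid,*
$$|\langle(\nu,0),(\psi,0)\rangle|\le Cm^{-3/2}[\nu]_2 .$$

*(b) Let $\vartheta$ be punctual and satisfy (6). Then $\langle\eta,\eta\rangle\ge c_0[\eta]_2^2$ whenever $\nu$ consists of at most three atoms. If $\vartheta'$ is punctual and $\epsilon=[\vartheta'-\vartheta]_2$ is small, then*
$$|\tau'-\tau|\le C\epsilon^2,\qquad |A'-A|+|B'-B|\le C\epsilon .$$

**Proof.** (a) Linear interpolation of $e^{-i\omega\theta}$ gives $|\hat\psi(i\omega)|\le C|\mu|_{\rm v}\min(1,\omega^2/m^2)$. This implies the first two bounds and $\int|\hat\psi|^2\omega^{-4}d\omega\le Cm^{-3}$. The third bound follows from (9).

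Since $s\hat K=I+\hat\mu_c\hat K$, the same integral gives $\|\psi*K-\psi*H\|\le Cm^{-3/2}$. The function $\psi*H$ vanishes after $h$, has mean zero on each grid cell, and has norm at most $Cm^{-1/2}$. Inside the cells, $N=\nu*K$ has derivative $N*\mu_c$, whose norm is at most $C[\nu]_2$. The Poincaré inequality on each cell gives
$$|(N,\psi*H)_{L^2}|\le Cm^{-3/2}[\nu]_2,$$
and the last claim follows.

(b) For the first claim it suffices to prove $|Z|\le C[\nu+Z\Gamma]_2$. If this fails, there is $Z\ne0$ such that $Z\Gamma*H$ is an $L^2(0,2h)$ limit of step functions with at most three jumps. Such a limit is again a step function. As $Z\Gamma*H$ is continuous on $(0,2h)$, it is constant. Thus $ZD^\top\Pi_1=0$, contrary to (6).

Condition (6) also forces $B\neq0$, since otherwise $\Pi_1=0$. The function $(\mu'-\mu)*H$ has $L^2(0,2h)$ norm at most $C\epsilon$. It equals $A'-A$ before both delays and $A'+B'-A-B$ after both. Between them it is $B+O(\epsilon)$ if $\tau'<\tau$, and $-B+O(\epsilon)$ if $\tau'>\tau$. The remaining claims follow. $\square$

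**Corollary 1.** *The quantities $c_{\rm d}$ and $\|P\|$ are finite and $[\cdot]_2$-continuous in the plant. The same holds for $c_{\rm p}$ on punctual plants satisfying (6).*

**Proof.** By (9) and Proposition 1(c),
$$\sum_j\|\mathcal S(\nu_j,0)\|^2\le C\int\frac{d\omega}{1+\omega^2}$$
for every orthonormal family. By (7), both $(1+i\omega)\hat K$ and $(1+i\omega)\hat P$ depend continuously on the plant in the supremum norm. Hence $\|P\|$ and the form (4) are continuous. The displayed estimate, applied to differences, shows that $\mathcal S$ is continuous in Hilbert–Schmidt norm. For $c_{\rm p}$, use also Proposition 4(b). $\square$

By (7) and Propositions 1(d) and 4(b), all constants can be chosen uniformly on a small set $\mathcal B_\epsilon$. The same is true of the $o(1)$ terms below.

### 3.2 The regulator

We refer to Theorems 2, 3 and 4 as cases I, II and III. Put
$$t_k=e^{\sqrt k},\qquad \mathcal I_k=[t_k,t_{k+1}),\qquad \ell_k=t_{k+1}-t_k\sim \frac{t_k}{2\sqrt k}.$$
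The set $\Theta_k$ of models used at time $t_k$ is as follows.

- In cases I and III, it consists of all $(\nu,\bar D)$ with $\nu$ supported on the grid with $m=\lceil t_k^{2/5}\rceil$. In case I, $\bar D=D$. In case III, $\bar D$ is defined below.
- In case II, it consists of all punctual plants whose delay lies on the grid with $m=\lceil t_k^2\rceil$.

For $\eta=(\nu,Z)$, let $z_\eta=\nu*x+Zu$. At time $t_k$ the regulator tests whether
$$
\|z_\eta\|_{t_k}^2\ge (t_k/k)\,[\eta]_2^2\qquad\text{for all }\eta\in\Theta_k-\Theta_k. \tag{10}
$$
If so, it computes the least squares model
$$\vartheta_k\in\arg\min_{\vartheta'\in\Theta_k}\Big(\|z_{\vartheta'}\|_{t_k}^2-2\int_0^{t_k}z_{\vartheta'}^\top dx\Big).$$

The epoch $\mathcal I_k$ is *adaptive* if (10) holds, $|x_{t_k}|_\infty\le k$, and $\vartheta_k$ is stabilizable. In that case let $\Gamma_k$ be the optimal feedback of $\vartheta_k$, and apply
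$$u=\Gamma^0*x+\operatorname{sat}_{k^2}\big((\Gamma_k-\Gamma^0)*x\big),$$
where $\operatorname{sat}_{k^2}$ is the projection onto the ball of radius $k^2$. Otherwise the epoch is *safe*, and $u=\Gamma^0*x+\sigma$. Here $\sigma=0$ in cases I and III, and $\sigma(t)=(\sin t,\dots,\sin rt)^\top$ in case II.

These rules apply for $k\ge k_0$. Before $t_{k_0}$ the control is $\Gamma^0*x$, apart from the pulses described next. In cases I and II, $k_0=1$ and there are no pulses.

In case III, $k_0$ is the first index with $t_{k_0}\ge\sqrt T/\log T$. A *pulse test of strength $\Lambda$* adds to each input channel in turn a pulse of height $\Lambda$ and duration $1/\Lambda$. The $r$ increments of $x$ during the pulses form the columns of $\bar D$. Two tests are made.

1. At time $0$, use the strength $\sqrt T/\log T$. With the resulting $\bar D$, compute $\vartheta_{k_0-1}$ at time $t_{k_0-1}$. Let $\bar p$ be the value of $\|P\|$ for this model, or $1$ if that value is undefined.
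2. At time $t_{k_0-1}$, use the strength $\Lambda=\bar p\sqrt T$, clipped to $[\sqrt T/\log T,\sqrt T\log T]$. This gives the final $\bar D$.

Let $\Delta=\bar D-D$ in case III, and $\Delta=0$ otherwise. For either test, (1) gives
$$
\Delta=\Lambda^{-1/2}\Xi+O\big(\Lambda^{-1}\sup|x|\big), \tag{11}
$$
where $\Xi$ is a standard Gaussian matrix independent of $\Lambda$, and the supremum runs to the end of the test.

From now on $t=t_k$, and in case III we take $k\ge k_0-2$ and $t\le T$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(t^{-q})$ for every $q$. We write $X\prec Y$ if, for every $\kappa>0$, $X\le t^\kappa Y$ w.o.p. Note that $k=\log^2t\prec1$.

Let $K^0,x^0$ be the analogues of $K,x^*$ for the feedback $\Gamma^0$. The Cauchy formula gives
$$
x=x^*+K*Dv=x^0+K^0*D(u-\Gamma^0*x). \tag{12}
$$
Gaussian tail bounds on unit intervals show that $|x^*|,|x^0|\le\sqrt k$ on $[0,t_{k+1}]$ w.o.p. On this interval $|u-\Gamma^0*x|\le Ck^2$, apart from the pulses, which have bounded integral and energy $\prec t$. Consequently
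$$
\sup_{[0,t_{k+1}]}|x|\prec1,\qquad \zeta:=\frac{\|v\|_t}{\sqrt t}\prec1,\qquad|\Delta|\prec t^{-1/4},\qquad\mathbb E\|v\|_{t_{k+1}}^4\le Ct^3. \tag{13}
$$
With $z_\eta^*=\nu_c*x^*$, formula (12) also gives, for any regulator,
$$
z_\eta-z_\eta^*=N_\eta*Dv+Zv,\qquad\|z_\eta-z_\eta^*\|_t\le C[\eta]_\infty\|v\|_t. \tag{14}
$$

Let $(\eta_j)$ be a basis, orthonormal for (4), of $\Theta_k-\Theta_k$ in cases I and III, and of $\mathcal W_\tau$ in case II. Put
$$M=\sum_j\eta_j\int_0^tz_{\eta_j}^\top dw .$$

**Proposition 5.** *On the event (10), $[\vartheta_k-\vartheta]_2\prec t^{-1/5}$. Hence $\vartheta_k$ is stabilizable w.o.p. on that event, and $\gamma_k=\Gamma_k-\Gamma$ satisfies*
$$
\big\|\gamma_k*K-\mathcal SM/t+\Delta^\top P\big\|\prec\varepsilon_k:=t^{-3/5}+t^{-1/5}(\zeta+|\Delta|). \tag{15}
$$

**Proof.** *Cases I and III.* Identify the elements of $\Theta_k-\Theta_k$ with their coordinates in the basis $(\eta_j)$. Let $G$ be the Gram matrix of the $z_{\eta_j}$ on $[0,t]$, and put
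$$\vartheta^\circ=(\mu_{(m)}-\Delta\Gamma_{(m)},\ \bar D)\in\Theta_k .$$
The normal equations are $G(\vartheta_k-\vartheta^\circ)=M+b$, where
$$b_j=\int_0^tz_{\eta_j}^\top\Big[\psi*x-\Delta\big(v+(\Gamma-\Gamma_{(m)})*x\big)\Big]ds .$$

Proposition 2, (13) and (14) give, in operator norm,
$$\|G/t-I\|\prec\sqrt{m/t}+\zeta\prec t^{-3/10}+\zeta.$$
Each coordinate of $M$ is a continuous martingale with bracket $\prec t$. The exponential martingale inequality gives $|M|/t\prec t^{-3/10}$.

We split $b$ into three parts.

- The vector with entries $\int_0^tz_{\eta_j}^{*\top}(\psi*x^*)ds$ differs from the vector with entries $t\langle\eta_j,(\psi,0)\rangle$ by $\prec(mt[\psi]_\infty^2+m[\psi]_2^2)^{1/2}\le C\sqrt{t/m}$. This is Proposition 2. The latter vector has norm at most $Ctm^{-3/2}$, by Proposition 4(a).
- Removing the stars changes this vector by $\prec\|v\|_t\sqrt{t/m}$, by (14).
- The term containing $\Delta$ is $\prec t|\Delta|(\zeta+m^{-1/2})$, by the Cauchy–Schwarz inequality.

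Thus $|b|/t\prec\varepsilon_k$. On the event (10) we have $\|G^{-1}\|\le Ck/t$, and
$$\vartheta_k-\vartheta^\circ-M/t=G^{-1}\big[b+(I-G/t)M\big].$$
It follows that
$$\vartheta_k-\vartheta=M/t+(-\Delta\Gamma,\Delta)-(\psi,0)+\eta^{\rm e},\qquad[\eta^{\rm e}]_2\prec\varepsilon_k .$$
This proves the first claim. It also gives
$$[\vartheta_k-\vartheta]_\infty^2\prec\big(t^{-3/10}+|\Delta|+t^{-1/5}\zeta\big)^2\prec\varepsilon_k .$$
Now apply (8), using $\mathcal S(-\Delta\Gamma,\Delta)=-\Delta^\top P$ and $\|\mathcal S(\psi,0)\|\le Ct^{-3/5}$.

*Case II.* Consider the spaces of perturbations with atoms at $0$, $\tau$ and two grid points. Their dimension is bounded and their number is polynomial in $t$. Apply Proposition 2, (14) and the martingale inequality to a $[\cdot]_2$-orthonormal basis of each space. A union bound gives, uniformly for $\eta,\eta'$ in any one of them,
$$
\Big|\int_0^tz_\eta^\top z_{\eta'}ds-t\langle\eta,\eta'\rangle\Big|\prec(\sqrt t+t\zeta)[\eta]_2[\eta']_2,\qquad\Big|\int_0^tz_\eta^\top dw\Big|\prec\sqrt t\,[\eta]_2. \tag{16}
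$$

Let $\vartheta^\circ$ be $\vartheta$ with its delay rounded up to the grid, so that $[\vartheta^\circ-\vartheta]_2\le C/t$. For $\eta=\vartheta_k-\vartheta^\circ$, the test (10) and the minimality of $\vartheta_k$ give
$$(t/k)[\eta]_2^2\le\|z_\eta\|_t^2\le2\int_0^tz_\eta^\top(z_{\vartheta-\vartheta^\circ}ds+dw)\prec\sqrt t\,[\eta]_2 .$$
Hence $[\vartheta_k-\vartheta]_2\prec t^{-1/2}$, and Proposition 4(b) gives $|\tau_k-\tau|\prec1/t$.

Write $\vartheta_k-\vartheta=\eta^{\rm a}+\eta^{\rm b}$, with $\eta^{\rm a}\in\mathcal W_\tau$ and $\eta^{\rm b}=(B_k(\delta_{\tau_k}-\delta_\tau),0)$. Then $[\eta^{\rm b}]_\infty\prec1/t$. The matrix $U$ is Lipschitz, since $K$ is bounded and of bounded variation. So (4) gives $|\langle\eta_j,\eta^{\rm b}\rangle|\prec1/t$.

Let $\eta_j'$ be $\eta_j$ with its atom moved from $\tau$ to $\tau_k$, so that $[\eta_j'-\eta_j]_2\prec t^{-1/2}$. The normal equations include
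$$\int_0^t z_{\eta_j'}^\top z_{\vartheta_k-\vartheta}\,ds=\int_0^t z_{\eta_j'}^\top dw .$$
By (16), replacing $\eta_j'$ with $\eta_j$ changes each side by $\prec1$. Another use of (16) gives $[\eta^{\rm a}-M/t]_2\prec t^{-1}+t^{-1/2}\zeta$. Now (8) and (9) imply (15). $\square$

**Proposition 6.** *The test (10) holds w.o.p. for $k\ge \max(1,k_0-1)$. For $k\ge k_0$, w.o.p. the epoch $\mathcal I_k$ is adaptive and*
$$
\|v\|_{\mathcal I_k}\le(1+o(1))\|\gamma_k*x^*\|_{\mathcal I_k}+t^{-1/7}. \tag{17}
$$

**Proof.** All statements in this proof hold w.o.p. We show that (10) and the test on the state are passed at $t_{k+1}$, whatever the type of $\mathcal I_k$. Stabilizability then follows from Proposition 5. Let $\mathcal I'$ be the second half of $\mathcal I_k$. Since $k\ell_k/t_{k+1}\to\infty$, for (10) it suffices to prove
$$
\|z_\eta\|_{\mathcal I'}^2\ge c_0\ell_k[\eta]_2^2,\qquad\eta\in\Theta_{k+1}-\Theta_{k+1}. \tag{18}
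$$

*Adaptive epoch.* Proposition 5 and (7) give $|\gamma_k|_{\rm v}\le t^{-1/6}$. Until saturation occurs, $v=\gamma_k*x$, and $e=x-x^*$ solves
$$\dot e=(\mu_c+D\gamma_k)*e+D\gamma_k*x^*,\qquad |e_t|_\infty\le2k .$$
By Proposition 1(d),
$$|e_s|_\infty\le Ck\exp(-\beta(s-t))+C\sqrt k\,t^{-1/6}.$$
Thus $|x_s|_\infty\le Ck$ and saturation never occurs. Moreover $|v|\le Ckt^{-1/6}$ on $\mathcal I_k$, and $|x_{t_{k+1}}|_\infty\le k$.

Before time $t$, the function $v$ is bounded by a power of $t$. Hence (14) and Proposition 1(b) give $|z_\eta-z_\eta^*|\le o(1)[\eta]_2$ on $\mathcal I'$. Now (18) follows from Proposition 2. In case II we also use Proposition 4(b) and a union bound.

The equation $\dot e=\mu_c*e+Dv$ gives $\|e\|_{[t-h,t_{k+1}]}\le C(k+\|v\|_{\mathcal I_k})$. Inserting this in $v=\gamma_k*x^*+\gamma_k*e$ proves (17).

*Safe epoch.* This includes the epochs before $k_0$, where any pulses end well before $\mathcal I'$. By (12), $|x_{t_{k+1}}|_\infty\le\sqrt k+C$. Put $\nu^0=\nu+Z\Gamma^0$. On $\mathcal I'$,
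$$z_\eta=\nu^0*x^0+y_\eta+o(1)[\eta]_2,\qquad y_\eta=\nu^0*K^0*D\sigma+Z\sigma .$$
In cases I and III we have $Z=0$ and $y_\eta=0$, so (18) follows from Proposition 2.

In case II, $y_\eta$ is deterministic. The integrals $\int_{\mathcal I'}(\nu^0*x^0)^\top y_{\eta'}ds$ are centered Gaussian, with variance at most $C\ell_k[\eta]_2^2[\eta']_2^2$. A union bound as in (16) gives
$$\|z_\eta\|_{\mathcal I'}^2\ge c_0\ell_k[\nu^0]_2^2+\|y_\eta\|_{\mathcal I'}^2-o(\ell_k)[\eta]_2^2 .$$
Since $\|y_\eta\|_{\mathcal I'}\ge\sqrt{\ell_k}\,(c_0|Z|-C[\nu^0]_2)$, this implies (18). $\square$

## 4 Lower and upper bounds for the regret

### 4.1 Upper bounds

**Proof of (U) in Theorems 2–4.** By (3), it suffices to bound $\rho_k=\rho(t_k)$. Let $c=c_{\rm p}$ in case II and $c=c_{\rm d}$ otherwise, and put $\alpha^2=\mathbb E\|\Delta^\top P\|^2$.

Let $\mathcal G_k$ be the event that:

- the epoch $\mathcal I_k$ is adaptive, $|\gamma_k|_{\rm v}\le t^{-1/6}$, and $|x_t^*|_\infty\le\sqrt k$;
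- the left side of (15) is at most $t^{-0.55}+t^{-1/6}(\zeta+|\Delta|)$.

This event is determined at time $t$ and holds w.o.p.

On $\mathcal I_k$, the process $x^*$ is the sum of the free response from $x_t^*$ and of $\int_t^sK(s-s')dw(s')$. On $\mathcal G_k$, the first part contributes at most $C\sqrt k\,t^{-1/6}$ to $\|\gamma_k*x^*\|_{\mathcal I_k}$. The second is independent of the past, and its contribution has conditional mean square at most $\ell_k\|\gamma_k*K\|^2$. The exceptional events are negligible by the last bound in (13). Thus (17) gives
$$(\rho_{k+1}-\rho_k)^{1/2}\le(1+o(1))\sqrt{\ell_k}\,\big(\mathbb E1_{\mathcal G_k}\|\gamma_k*K\|^2\big)^{1/2}+Ct^{-1/7}.$$

The element $M$ does not depend on the orthonormal basis. Choose the basis so that the $\mathcal S\eta_j$ are orthogonal. The Itô isometry and (14) yield
$$\mathbb E\|\mathcal SM\|^2=\sum_j\|\mathcal S\eta_j\|^2\,\mathbb E\|z_{\eta_j}\|_t^2\le c\,(\sqrt t+C\sqrt{\rho_k})^2 .$$
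Also $\mathbb E\zeta^2=\rho_k/t$, and $|\Delta|\le C\|\Delta^\top P\|$ because $W>0$. Therefore
$$(\rho_{k+1}-\rho_k)^{1/2}\le(1+o(1))\sqrt{\ell_k/t}\,\Big[\sqrt c+o(1)+\alpha\sqrt t+Ct^{-1/6}\sqrt{\rho_k}\Big].$$
Square this, using $(a+b)^2\le(1+t^{-1/6})a^2+(1+t^{1/6})b^2$:
$$
\rho_{k+1}\le(1+Ct_k^{-1/6})\rho_k+(1+o(1))\frac{\ell_k}{t_k}\big(\sqrt c+o(1)+\alpha\sqrt{t_k}\big)^2. \tag{19}
$$
Here $\sum_kt_k^{-1/6}<\infty$ and $\sum_{t_k\le T}\ell_k/t_k\sim\log T$.

In cases I and II, $\alpha=0$, and (19) gives $\rho(T)\le(c+o(1))\log T$.

In case III, $k_0\to\infty$, and (19) gives
$$\rho(T)\le(1+o(1))\Big[\rho_{k_0}+\big(\alpha\sqrt T+C\sqrt{\log T}\big)^2\Big].$$
By Propositions 5 and 6 and Corollary 1, $\bar p=\|P\|+o(1)$ w.o.p. A pulse test has energy $r\Lambda$. The first test and the term $(\Gamma^0-\Gamma)*x$ on $[0,t_{k_0}]$ have expected energy $o(\sqrt T)$. Hence
$$\rho_{k_0}\le(r\|P\|+o(1))\sqrt T .$$
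By (11) and the identity $\mathbb E\|\Xi^\top P\|^2=r\|P\|^2$, we also have $\alpha^2T=(r\|P\|+o(1))\sqrt T$. Thus $\rho(T)\le(2r\|P\|+o(1))\sqrt T$.

All these bounds are uniform on a small $\mathcal B_\epsilon$, so Corollary 1 gives (U). $\square$

### 4.2 Lower bounds

We first show that a regulator gains nothing to leading order from the terminal term in (3). Put $T'=T-\sqrt T$.

**Proposition 7.** *For $T\ge1$, every admissible regulator satisfies*
$$\rho(T)\le C\big(1+\max(\mathcal R_T,0)\big),\qquad \rho(T')\le\mathcal R_T+C\Big(1+\sqrt{\rho(T)}+\frac{\rho(T)}{\sqrt T}\Big).$$

**Proof.** The function $e=K*Dv$ solves the noise-free plant from rest, with input $\Gamma*e+v$. By (2),
$$J_s:=\int_0^sg(e,\Gamma*e+v)\,dt=\|v\|_s^2-V(e_s).$$
Since $Q>0$, we have $\|v\|_T^2\le CJ_T$. Also $V(e_T)\le\|v\|_T^2$ and $\mathbb EV(x_T^*)\le C$. Expanding $V(x_T^*+e_T)$ in (3) gives
$$\mathcal R_T\ge\mathbb EJ_T-C\sqrt{\rho(T)}-C,$$
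which proves the first claim. For the second, average the inequality $J_T\ge J_s$ over $s\in[T',T]$, and use $\int_0^TV(e_s)ds\le C\|v\|_T^2$. $\square$

Now let $\vartheta_\xi=\vartheta+\sum_{j\le d}\xi_j\eta_j$, with arbitrary fixed $\eta_j$. Give the $\xi_j$ independent prior densities $\epsilon_j^{-1}\cos^2(\pi\xi_j/(2\epsilon_j))$ on $[-\epsilon_j,\epsilon_j]$. Let $\Omega(\xi)$ be minus the Hessian of the logarithm of the prior density. It is diagonal and nonnegative, with $\mathbb E\Omega_{jj}=\pi^2/\epsilon_j^2$.

Assume that the regulator is admissible for all these plants. Write $\mathbb E_t$ for expectation given the observations up to time $t$, including any randomization. Let $G_t$ be the Gram matrix of the $z_{\eta_j}$ on $[0,t]$. It is a function of those observations.

**Proposition 8.** *Let $a\in\mathbb R^d$ depend only on the observations up to time $t$. Let the scalar $f$ depend on these observations and be Lipschitz in $\xi$. Then*
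$$
\big(\mathbb E_t\,a^\top\nabla_\xi f\big)^2\le\mathbb E_tf^2\cdot a^\top(G_t+\mathbb E_t\Omega)\,a. \tag{20}
$$

**Proof.** By the likelihood formula for processes of diffusion type [23, Ch. 7], the posterior density $q$ is proportional to the prior density times $\exp(\xi^\top b_t-\frac12\xi^\top G_t\xi)$, with $b_t$ observable. Both $q$ and $\nabla q$ vanish on the boundary of the box. Put $\lambda=a^\top\nabla\log q$. Integration by parts gives
$$\mathbb E_t(f\lambda)=-\mathbb E_t\,a^\top\nabla f,\qquad\mathbb E_t\lambda^2=a^\top(G_t+\mathbb E_t\Omega)a .$$
Apply the Cauchy–Schwarz inequality. $\square$

To prove (L), it suffices to consider a sequence $T\to\infty$ along which $\sup_{\mathcal B_\epsilon}\mathcal R_T\le C\phi(T)$. For priors with small support, Proposition 7 then gives
$$
\sup_\xi\rho_\xi(T)\le C\phi(T),\qquad\sup_{\mathcal B_\epsilon}\mathcal R_T\ge\bar\rho-o(\phi(T)). \tag{21}
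$$
Here $\bar\rho=\mathbb E\|v\|_{T'}^2$ includes the average over the prior, and $v=u-\Gamma_\xi*x$.

**Proof of (L) in Theorems 2 and 3.** In case II, let $(\eta_j)$ be an orthonormal basis of $\mathcal W_\tau$. In case I, let it be a finite orthonormal family of perturbations $(\nu_j,0)$ with smooth densities. Put $c=\sum_j\|\mathcal S\eta_j\|^2$. Smooth densities are $[\cdot]_2$-dense among measures, so in case I the number $c$ can be made arbitrarily close to $c_{\rm d}$. We may assume $c>0$. Fix $\kappa\in(0,c)$, and take the $\epsilon_j$ small and independent of $T$.

By (7), $v(t)$ is Lipschitz in $\xi$ for fixed observations, and the difference quotients of $\Gamma_\xi$ are bounded in $\mathbb R^{r\times n}\times L^2$. By (8), they converge weakly to derivatives $\gamma_{j,\xi}$ that satisfy $\gamma_{j,\xi}*K_\xi=\mathcal S_\xi\eta_j$. Let $Y_\xi(t)$ be the matrix with columns $(\gamma_{j,\xi}*x)(t)$. The Jacobian of $v(t)$ with respect to $\xi$ is $-Y_\xi(t)$.

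Let $\mathcal A_t=\{G_t\le(1+\kappa)tI\}$. Apply (20) with $f=v_i(t)$ and with $a$ equal to $1_{\mathcal A_t}$ times the $i$-th row of $Y_0(t)$. Take square roots, sum over $i$, and integrate against $dt/t$ on $[\log^2T,T']$. The Cauchy–Schwarz inequality gives
$$
\Big(\int\mathbb E\big[1_{\mathcal A_t}\operatorname{tr}Y_0Y_\xi^\top\big]\frac{dt}t\Big)^2\le\bar\rho\int\mathbb E\Big[\Big(1+\kappa+\frac{\operatorname{tr}\Omega}t\Big)|Y_0|^2\Big]\frac{dt}t. \tag{22}
$$

Fix $\xi$. By Proposition 2, (14) and (21), the matrix $G_t/t$ converges in probability to the Gram matrix of the $\eta_j$ for the form (4) at $\vartheta_\xi$. The convergence is uniform in $\xi$ and in $t\in[\log^2T,T']$. For small $\epsilon_j$, it follows that $\mathbb P_\xi(\mathcal A_t)\to1$ uniformly.

Replacing $x$ by the Gaussian process $x_\xi^*$ changes $Y_0$ and $Y_\xi$ by $O((\log T)^{-1/2})$ in $L^2(\mathbb P_\xi\times dt/t)$. After this replacement they have bounded fourth moments, so dropping the indicator changes the integral by $o(\log T)$. As $t\to\infty$, the two second moments in (22) tend to
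$$\sum_j(\gamma_{j,0}*K_\xi,\mathcal S_\xi\eta_j)_{L^2}\qquad\text{and}\qquad\sum_j\|\gamma_{j,0}*K_\xi\|^2 .$$
Both lie within $\kappa$ of $c$ when the $\epsilon_j$ are small. The term with $\Omega$ is negligible, because these estimates are uniform in $\xi$ and $\mathbb E\operatorname{tr}\Omega<\infty$. Therefore
$$\liminf\frac{\bar\rho}{\log T}\ge\frac{(c-\kappa)^2}{(1+\kappa)(c+\kappa)} .$$
Use (21) and let $\kappa\to0$. $\square$

**Proof of (L) in Theorem 4.** Let $\Pi,\Gamma,W$ belong to the central plant $\vartheta$. Use the family
$$\vartheta_\xi=\vartheta+(F\Pi-Z\Gamma,\ Z),\qquad\xi=(Z,F),\qquad F\in\mathbb R^{n\times n}.$$
Take $\epsilon_j=T^{-1/5}$ for the entries of $Z$, and $\epsilon_j=T^{-2/5}$ for those of $F$. Put $p=\Pi*x$ and $\tilde u=u-\Gamma*x$. Both processes are observable, and the perturbation $\eta=\vartheta_\xi-\vartheta$ has
$$z_\eta=Fp+Z\tilde u,\qquad N_\eta=FP .$$
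By (8) and (9), $[\Gamma_\xi-\Gamma+Z^\top\Pi]_2\le CT^{-2/5}$. With (14) and (21), this gives
$$\sqrt{\bar\rho}\ge\big(\mathbb E\|\tilde u+Z^\top p\|_{T'}^2\big)^{1/2}-CT^{1/10}.$$

Regress each input on $p$ over $[0,T']$. That is, write $\tilde u_i=L_i^\top p+q_i$ with $\int_0^{T'}q_i\,p\,dt=0$. Let $Z_i$ be the $i$-th column of $Z$, and put $\Sigma=\int_0^{T'}pp^\top dt$. Then
$$
\|\tilde u+Z^\top p\|_{T'}^2=\sum_{i=1}^r\Big[\|q_i\|_{T'}^2+(L_i+Z_i)^\top\Sigma\,(L_i+Z_i)\Big]. \tag{23}
$$

Consider the observable event on which, for all $i$ and $j$,
$$\Sigma\ge(1-\kappa)TW,\qquad|L_i|\le T^{-1/5}\log T,\qquad\mathbb E_{T'}\Omega_{jj}\le\epsilon_j^{-2}\log T .$$
For fixed $\kappa\in(0,1)$ its probability tends to one. The first condition follows from Proposition 2 and (14). The second then follows because (23) has mean $O(\sqrt T)$. The third follows from Markov's inequality.

On this event, fix a unit vector $b\in\mathbb R^n$. Let $a$ be the direction that changes $Z_i$ by $b$ and $F$ by $-bL_i^\top$. The corresponding process $z$ is $bq_i$, so $a^\top G_{T'}a=\|q_i\|_{T'}^2$. Inequality (20) with $f=b^\top(L_i+Z_i)$ gives
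$$\mathbb E_{T'}f^2\ge\frac1{\|q_i\|_{T'}^2+\lambda_T},\qquad\lambda_T=2T^{2/5}\log^3T .$$
Let $b$ run over an orthonormal eigenbasis of $W$. The conditional mean of the $i$-th term in (23) is then at least
$$\|q_i\|_{T'}^2+\frac{(1-\kappa)T\operatorname{tr}W}{\|q_i\|_{T'}^2+\lambda_T}\ge2\sqrt{(1-\kappa)T\operatorname{tr}W}-\lambda_T .$$
Since $\operatorname{tr}W=\|P\|^2$ and $\lambda_T=o(\sqrt T)$, summing over $i$, using (21) and letting $\kappa\to0$ proves (L). $\square$

## 5 Example

For scalar plants, the constant of Theorem 2 is a single integral.

**Proposition 9.** *Let $n=r=1$, and let $\chi(s)=s-\hat\mu_c(s)$ be the characteristic function of the optimal closed loop. Then*
$$
c_{\rm d}=D^2\Big[\frac{\hat P(0)^2}2+\frac1{2\pi}\int_{\mathbb R}|\hat P(i\omega)|^2\Big(h+2\operatorname{Re}\frac{\chi'(i\omega)}{\chi(i\omega)}\Big)d\omega\Big]. \tag{24}
$$

**Proof.** We use a construction from prediction theory [24]. The function $\Phi(s)=e^{-sh}\chi(-s)/\chi(s)$ is inner in the right half-plane and analytic across the imaginary axis. A function $f$ in the Hardy space $\mathcal H^2$ lies in $\mathcal H^2\ominus\Phi\mathcal H^2$ exactly when $\Phi(s)f(-s)\in\mathcal H^2$. Every $\hat\nu/\chi$ has this property.

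Conversely, such an $f$ extends across the axis. Put $F=f\chi$ and $q(s)=(F(s)-F(0))/s$. Both $q(s)$ and $e^{-sh}q(-s)$ lie in $\mathcal H^2$, so $q$ is the transform of a function in $L^2(0,h)$. Approximating this function by step functions shows that $f$ is in the closed complex span of the $\hat\nu/\chi$. The reproducing kernel of this space therefore gives, for a real orthonormal basis,
$$\sum_j\hat N_j(s)\hat N_j(s')=\frac{1-\Phi(s)\Phi(s')}{s+s'} .$$

The integral in (5) is an even function when extended to $\mathbb R$. Hence
$$\|\mathcal S\eta_j\|^2=\frac{D^2}{2\pi}\int\Big(|\hat P|^2|\hat N_j|^2+\operatorname{Re}\big[\hat P(-i\omega)^2\hat N_j(i\omega)^2\big]\Big)d\omega .$$
Letting $s'\to-s$ gives $\sum_j|\hat N_j|^2=h+2\operatorname{Re}(\chi'/\chi)$ on the axis. The second terms sum to $D^2$ times
$$\frac1{2\pi i}\int_{i\mathbb R}\frac{\hat P(-s)^2-(\Phi(s)\hat P(-s))^2}{2s}\,ds .$$
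The function $\hat P(-s)$ is analytic and decays in the left half-plane, and $\Phi(s)\hat P(-s)$ does so in the right one. Since $\Phi(0)=1$, each principal value contributes $\hat P(0)^2/4$. $\square$

If the designer enlarges the bound $h$ while the plant stays fixed, (24) grows linearly with slope $D^2\|P\|^2$. This is the stationary mean of $u^2$ under the optimal law. Each unit of memory that cannot be excluded therefore costs the mean control power times $\log T$.

The dehydrator model of [1] has $A=-0.046502$, $B=0.044844$, $D=0.000143$ and $\tau=4$. Since $|B|<-A$, we may take $\Gamma^0=0$. Since $BD\ne0$, condition (6) holds. With white process noise added, all three theorems apply for any $h\ge4$. If the recirculation is known to act as one punctual delay, all four parameters can be unknown and the regret is still $O(\log T)$. If it may be distributed, the optimal regret is logarithmic when the actuator gain is known, and of order $\sqrt T$ when it is not.

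## 6 Conclusions

The leading term of the local minimax regret has been determined for three classes of linear time-delay systems. With a known input matrix, an arbitrary unknown delay measure costs only a logarithmic regret, and a least squares fit with about $t^{2/5}$ commensurate delays attains the best constant. The central fact is the expansion (8) of the optimal feedback, whose remainder does not depend on the total variation of the model error.

The results are asymptotic. They assume exact continuous observation of the state, nondegenerate noise, unconstrained inputs, a known bound on the delays and a known stabilizing feedback. The regulator also uses the exact optimal feedback of each fitted model. Sampled observations and systems of neutral type are not covered.
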